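# The choice of ancillary in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear regression with more covariates than observations and a known normal covariate distribution, the residual variance can be estimated at the parametric rate. It cannot be estimated consistently given the design matrix, which is ancillary. It is shown here that this failure depends on which ancillary is chosen. The minimal sufficient statistic contains other maximal ancillaries. One of them has the same distribution as the triangular factor of the design and differs from it by a matrix of rank one, yet given it the variance is estimable at the unconditional rate, uniformly over bounded coefficients. The price is determined up to constants. Among ancillaries that lose at most a fraction $d$ of Cox's measure of relevance, the smallest conditional minimax risk is of order $n^{-1}+(1+n^2d)^{-1}$ when $p/n\to c>1$. Among functions of the design it is of order $(1+nd)^{-1}$. Requiring equivariance does not restore uniqueness, and the part common to all maximal ancillaries is trivial. The design is singled out once its covariance is treated as unknown.

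## 1 Introduction

A statistic is called ancillary when it has the same distribution under every parameter value. The conditionality principle asks that inference be carried out given its observed value (Cox and Hinkley, 1974). In regression, the statistic to which the principle is applied is the $n\times p$ design matrix $X$.

Azriel (2019) showed that this has a severe consequence when $p\ge n$ and no sparsity is assumed. Given $X$, the residual variance $\sigma^2$ has no consistent estimator; see also Verzelen and Gassiat (2018, Proposition 5.1). Yet when the covariates are standard normal and $p/n$ is bounded, the estimator of Dicker (2014) has unconditional variance of order $1/n$. Azriel concluded that the unconditional setting is preferable for this problem. Other costs of conditioning on covariates are described by Brown (1990), Robins and Ritov (1997) and Vovk (2026).

Such arguments take for granted that conditional inference means conditioning on the covariates. The present work asks two questions.

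1. Is there another ancillary, maximal like the design, given which $\sigma^2$ can be estimated?
2. If so, how different from the design must it be?

That maximal ancillaries need not be unique has been known since Basu (1959, 1964). Reviews are given by Lehmann and Scholz (1992) and Ghosh et al. (2010), and a recent semiparametric treatment by Hallin et al. (2026). Several rules have been proposed for choosing among them. Durbin (1970) admits only functions of the minimal sufficient statistic, and Barnard and Sprott (1971) appeal to invariance. Cox (1971) prefers the ancillary that makes the conditional Fisher information most variable. Evans and Frangakis (2023) condition on Basu's laminal ancillary, the part shared by all maximal ones. It seems not to have been noticed that the problem arises in the normal linear model even after reduction by sufficiency, or that consistency can depend on the choice.

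The first question has a positive answer. The construction adapts a device of Basu (1959), who changed the sign of an ancillary according to the value of an independent statistic. Suppose that the covariate vector of the second observation is rotated through an angle equal to the first response. The resulting matrix still has independent standard normal entries, so it is ancillary. Given this matrix, however, the experiment is a two-stage adaptive design, in which the noise of the first response randomizes the second design point. A version of this idea is carried out below inside the minimal sufficient statistic, and the ancillary obtained is proved to be maximal.

The second question is answered by a lower bound that covers every ancillary statistic, and that the construction attains up to a constant. Cox's criterion, applied exactly, selects the design. Giving up any fraction of the criterion that is of larger order than $n^{-2}$ restores consistency, and a fraction $1/n$ restores the unconditional rate.

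## 2 Preliminaries

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent, with
$$
x_i\sim N(0,I),\qquad y_i\mid x_i\sim N(\beta^Tx_i,\sigma^2). \tag{1}
$$
The parameter is $\theta=(\beta,\sigma^2)\in\mathbb R^p\times(0,\infty)$, and $p\ge n$ throughout. Write $Y$ for the response vector and $W=X^TX$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A subscript $J$ selects the rows in the set $J$, and $-J$ selects the remaining rows. All distributions in (1) have the same null sets, and these are ignored.

Decompose $X=QR$, where $Q$ is an $n\times n$ orthogonal matrix, $R_{ij}=0$ for $j<i$, and $R_{ii}>0$. Put $Z=Q^TY$. Then
$$
Z=R\beta+e,\qquad e\sim N(0,\sigma^2I), \tag{2}
$$
and $Q$, $R$ and $e$ are independent. By Bartlett's decomposition the entries of $R$ are independent, with $R_{ii}^2\sim\chi^2_{n-i+1}$ and $R_{ij}\sim N(0,1)$ for $j>i$. The statistic $R$ is equivalent to $W$, and $(R,Z)$ is equivalent to the minimal sufficient statistic $(W,X^TY,\|Y\|^2)$.

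A *maximal ancillary* is an ancillary function $A$ of $(R,Z)$ such that every ancillary function of $(R,Z)$ that determines $A$ is also determined by $A$.

Let $A$ be any ancillary statistic of $(X,Y)$ with values in a Euclidean space. A subscript $0$ refers to $\theta_0=(0,1)$, and $L_\theta$ is the likelihood ratio of $\theta$ to $\theta_0$. Ancillarity means that $\mathrm E_0(L_\theta\mid A)=1$. The conditional distributions given $A=a$ are therefore
$$
d\,\mathrm{pr}_{\theta,a}=L_\theta\,d\,\mathrm{pr}_{0,a}.
$$
The function $L_\theta$ is continuous in $\theta$ and has an integrable supremum on compact sets. Hence, for almost every $a$, these are probability measures for all $\theta$ at once, and they are continuous in $\theta$.

Fix $K\ge2$ and let $\Theta=\{\theta:\|\beta\|^2\le K,\ 1/K\le\sigma^2\le K\}$. Two quantities are attached to $A$.

- The *conditional minimax risk* is
$$
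\mathcal R(A)=\inf_{\hat\sigma^2}\ \mathrm E\Big\{\sup_{\theta\in\Theta}\mathrm E_{\theta,A}(\hat\sigma^2-\sigma^2)^2\Big\}.
$$
The supremum is inside the expectation, so the worst parameter may depend on the observed value of $A$.

- The *loss of relevance* is
$$
\delta(A)=\sup_{\theta\in\Theta}\frac{\mathrm E_\theta\|W-\mathrm E_\theta(W\mid A)\|_F^2}{np(p+1)}\in[0,1].
$$
The denominator equals $\mathrm E\|W-\mathrm EW\|_F^2$.

The conditional Fisher information for $\beta$ is $\mathrm E_\theta(W\mid A)/\sigma^2$. The criterion of Cox (1971) is the variance of the conditional information, summed here over the entries of the matrix. It is maximized by $W$, and $\delta(A)$ is the largest fraction by which $A$ falls short of this maximum.

Dicker's estimator is $\{(p+n+1)\|Z\|^2-\|R^TZ\|^2\}/\{n(n+1)\}$. By Dicker (2014), it is unbiased with unconditional variance
$$
\frac2n\Big\{\frac pn(\sigma^2+\|\beta\|^2)^2+\sigma^4+\|\beta\|^4\Big\}\{1+O(1/n)\}. \tag{3}
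$$

## 3 The Bayes risk given an arbitrary ancillary

Azriel's impossibility result rests on a normal prior that transfers variance from the noise to the mean vector. Given a general ancillary the design is not fixed, so the prior must be built from $\mathrm E_0(W\mid A)$ instead. The resulting mismatch could be strongly dependent on $Y$, because $A$ may involve the responses. Ancillarity forces its first-order effect to vanish, and this gives the following bound.

**Theorem 3.1.** Suppose that $p/n\to c\in(1,\infty)$. There is a constant $\kappa=\kappa(c,K)>0$ such that, for all large $n$ and every ancillary statistic $A$,
$$
\mathcal R(A)\ge\frac{\kappa}{1+n^2\delta(A)}.
$$
If $A$ is a function of $X$, then $\mathcal R(A)\ge\kappa/\{1+n\delta(A)\}$.

For $A=X$ the risk is bounded away from zero, as in Azriel (2019). The next section shows that both bounds are attained.

## 4 Estimation given another maximal ancillary

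All the constructions use the following lemma.

**Lemma 4.1.** Let $D$ be a random $n\times p$ matrix of rank $n$, with a distribution $\nu$ that is free of $\theta$. Let $Z=D\beta+e$, where $e\sim N(0,\sigma^2I)$ is independent of $D$. Fix a set $J$ of rows. For each value $t$ of $Z_{-J}$, let $T_t$ be an invertible transformation that preserves $\nu$ and changes only the rows in $J$. Assume that $T_t$ and $T_t^{-1}$ are jointly measurable in $t$ and their argument, and put $A=T_{Z_{-J}}(D)$.

(i) The distribution of $A$ is $\nu$ for every $\theta$. Given $A=a$,
$$
Z_{-J}=a_{-J}\beta+e_{-J},\qquad Z_J=\{T^{-1}_{Z_{-J}}(a)\}_J\,\beta+e_J,\qquad e\sim N(0,\sigma^2I).
$$

(ii) For almost every $a$, this family of distributions of $Z$ is boundedly complete.

(iii) If an event is determined by $(D,Z)$ and its conditional probability given $A$ is free of $\theta$, then it is determined by $A$. In particular, when $D=R$, the statistic $A$ is a maximal ancillary.

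Taking $T_t$ to be the identity shows that $R$ is itself maximal.

For the main construction, let $n\ge6$ and put
$$
l=\lfloor(n-1)/5\rfloor,\qquad J=\{1,\dots,4l\},\qquad H=\{4l+1,\dots,5l\}.
$$
The rows in $H$ select a direction, $u=w/\|w\|$ with $w=R_H^TZ_H$. The rows in $J$ will be perturbed along this direction, in a manner determined by the last response $Z_n$.

For real $t$, define the unitary $l\times l$ matrix
$$
U(t)_{jk}=l^{-1/2}\exp\{2\pi\mathrm i\,jk/l+\mathrm i(j+lk)t\},\qquad j,k=0,\dots,l-1.
$$
Identify $\mathbb R^{4l}$ with $\mathbb C^l\times\mathbb C^l$, and let $S(t)$ be the map $(\xi_1,\xi_2)\mapsto(U(t)\xi_2,-U(t)^*\xi_1)$. As a real matrix, $S(t)$ is orthogonal and skew-symmetric. Therefore $O(t)=I\cos\rho+S(t)\sin\rho$ is orthogonal for every angle $\rho$. Define $A=A(\rho)$ by
$$
A_J=R_J+\{O(Z_n)^T-I\}R_Juu^T,\qquad A_{-J}=R_{-J}. \tag{4}
$$
This is a real-analytic function of $(R,Z)$ wherever $Z_H\ne0$, and $A(0)=R$. With $v=A_Ju$, define
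$$
\hat\sigma^2_\rho=\frac1l\Big[\|Z_H\|^2-\frac{\|w\|\,\{S(Z_n)v\}^TZ_J}{\|v\|^2\sin\rho}\Big]. \tag{5}
$$
The second term in the brackets estimates $w^T\beta$, using the perturbation as an instrumental variable.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for $p\ge n\ge6$ and $0<\rho\le\pi/2$.

(i) $A(\rho)$ is a maximal ancillary with the same distribution as $R$. The matrix $A(\rho)-R$ has rank one, $\mathrm E_\theta\|A(\rho)-R\|_F^2\le n\rho^2$, and $\delta\{A(\rho)\}\le C\rho^2/p$.

(ii) There is a set $\mathcal G_n$, depending on neither $\theta$ nor $\rho$, with $\mathrm{pr}\{A(\rho)\in\mathcal G_n\}\ge1-2e^{-n/80}$, such that for all $a\in\mathcal G_n$, $\beta\in\mathbb R^p$ and $\sigma>0$,
$$
\mathrm E_{\theta,a}(\hat\sigma_\rho^2-\sigma^2)^2\le\frac{Cp}{n^2\rho^2}\Big(1+\frac1\sigma\Big)\Big(\sigma^2+\frac{\|a\beta\|^2}{n}\Big)^2. \tag{6}
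$$

Azriel (2019) bounds the error of Dicker's estimator given $X$ on a set of designs that depends on the parameter. Here a single set serves all parameters, so (6) can be integrated against any prior. In particular, under his priors, with $a\beta$ in the role of the mean vector, the Bayes risk tends to zero whenever $p/n$ is bounded and $n\rho^2\to\infty$.

The theorem can also be read in the original coordinates. Since $Q$ is independent of $(R,Z)$, the matrix $QA(\rho)$ has independent standard normal entries. The argument for Lemma 4.1(iii) shows that it is maximal among all ancillary statistics of $(X,Y)$. For bounded $p/n$, consistency is possible as soon as its distance from $X$, which is of order $n^{1/2}\rho$, tends to infinity. By comparison, $\|X\|_F$ is of order $n$.

**Corollary 4.1.** Suppose that $p/n\to c\in(1,\infty)$. Uniformly in $d\in[0,1]$, and up to constants depending on $c$ and $K$,
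$$
\inf_{A:\ \delta(A)\le d}\mathcal R(A)\asymp\frac1n+\frac1{1+n^2d}.
$$
This holds whether the infimum is over all ancillaries or only over maximal ones. The infimum over functions of $X$ is of order $1/(1+nd)$.

If closeness to the design is not required, the exceptional set and the loss in the constant can both be removed. Delete the first row and column of $R$ and the first entry of $Z$. The result $(R^-,Z^-)$ follows model (2) in dimensions $n-1$ and $p-1$. Apply to each of the $N$ free entries of $R^-$ its distribution function, obtaining a uniform point $\xi$ on the torus $(\mathbb R/\mathbb Z)^N$. Fix $\omega\in\mathbb R^N$ with rationally independent coordinates, let $r_1$ be the first row of $R$, and for $h>0$ put
$$
A'(h)=(r_1,\ \xi+\omega Z_1/h \bmod 1).
$$

**Theorem 4.2.** Let $n\ge2$. Each $A'(h)$ is a maximal ancillary. For every bounded continuous estimator $\hat\sigma^2(R^-,Z^-)$, conditioning on $A'(h)=a$ gives
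$$
\lim_{h\to0}\ \sup_a\ \sup_{\theta\in\Theta}\big|\mathrm E_{\theta,a}(\hat\sigma^2-\sigma^2)^2-\mathrm E_\theta(\hat\sigma^2-\sigma^2)^2\big|=0.
$$

For example, compute Dicker's estimator from $(R^-,Z^-)$, truncate it to $[1/K,K]$, and choose $h=h_n$ so that the supremum is at most $n^{-2}$. Its conditional mean squared error is then bounded by an expression of the form (3), for every value of the ancillary and every $\theta\in\Theta$.

## 5 Other rules for choosing an ancillary

Model (1) is invariant under $(X,Y)\mapsto(XG,\gamma Y)$, where $G$ is orthogonal and $\gamma\ne0$. These maps send $W$ to $G^TWG$. The ancillaries above depend on the order of the covariates and on the unit of the response, so one might hope that invariance singles out $W$. The next result shows that it does not. The ancillary is obtained by matching the eigenvalues of $W$ to its eigenvectors in an order determined by two responses.

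**Theorem 5.1.** Suppose that $p/n\to c\in[1,\infty)$. For $n\ge8$ there is a maximal ancillary $W^*$, distributed as $W$, such that $W^*(XG,\gamma Y)=G^TW^*(X,Y)G$ for all such $G$ and $\gamma$, and $\mathcal R(W^*)=O(1/n)$.

Two further rules do give unique answers, and these lie at opposite extremes.

**Theorem 5.2.** (i) Let $n\ge2$ and $p\ge4$. An event that is determined by every maximal ancillary has probability zero or one. That is, the laminal ancillary is trivial.

(ii) Replace $N(0,I)$ in (1) by $N(0,\Sigma)$, where $\Sigma$ ranges over a nonempty open set of positive definite matrices. A function of $(R,Z)$ whose distribution is free of $\theta$ for each such $\Sigma$ is a function of $W$.

Part (ii) is a routine completeness argument, included for contrast.

## 6 Discussion

Azriel (2019) separates two implications of the conditionality principle: that one should condition, and that one should ignore the marginal distribution of the covariates. The results above locate the conflict with consistency in the second. Conditioning on a maximal ancillary is compatible with the unconditional rate, even under the restrictions of sufficiency and invariance. By Theorem 5.2(ii), however, the ancillaries that achieve this exist only because something is known about the covariate distribution.

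The ancillaries constructed here are not proposed for data analysis. They vary rapidly with one or two responses, and in the terminology of Kalbfleisch (1975) they are mathematical rather than experimental. They show that maximality, sufficiency and invariance do not together justify conditioning on the design. Cox's criterion does select the design, but by Corollary 4.1 its margin over an ancillary with risk of order $1/n$ is only a fraction $1/n$.

The lower bound is proved only for $c>1$, and the constants in Corollary 4.1 are not sharp. The upper bounds are not uniform as $\sigma\to0$, since the randomization is drawn from the noise.

## 7 Proofs

Two standard facts are used. First, let an $m\times k$ matrix with $m\ge k$ have independent standard normal entries, and let $t>0$. Its largest singular value exceeds $\sqrt m+\sqrt k+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the event that its smallest singular value is below $\sqrt m-\sqrt k-t$ (Davidson and Szarek, 2001, Theorem II.13).

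Second, comparison of a sum with an integral gives, for a nonnegative unimodal function $f$ and $h>0$,
$$
h\sum_{k\in\mathbb Z}f(x+kh)\le\int f+h\sup f. \tag{7}
$$
The constant $C$ may change from line to line.

### Proof of Theorem 3.1

For bounded $g$, the expectation $\mathrm E_0\{g(A)L_\theta\}$ is constant in $\theta$. Differentiating at $\theta_0$, twice in $\beta$ or once in $\sigma^2$, gives
$$
\mathrm E_0(X^TYY^TX-W\mid A)=0,\qquad \mathrm E_0(\|Y\|^2-n\mid A)=0. \tag{8}
$$

Let $\bar W=\mathrm E_0(W\mid A)$ have eigenvalues $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$. Let $V$ be a measurably chosen $p\times n$ matrix of its leading orthonormal eigenvectors. Put
$$
s=(\sqrt p-\sqrt n)^2/4,\qquad \Lambda=\mathrm{diag}\{\max(\bar\lambda_i,s)\}_{i\le n},\qquad B=V\Lambda^{-1/2}.
$$
Then $B$ is a function of $A$, $\|B\|^2\le1/s$, and $s\asymp n$ because $c>1$.

For $0<\eta\le1/2$, let $\pi_a$ be the prior under which $\beta\sim N(0,\eta BB^T)$ and $\sigma^2=1-\eta$. The mixture $\bar{\mathrm{pr}}_a=\int\mathrm{pr}_{\theta,a}\,d\pi_a$ has density $\bar L=\int L_\theta\,d\pi_a$ with respect to $\mathrm{pr}_{0,a}$. Writing $\Delta=XBB^TX^T-I$, a normal integral gives
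$$
-2\log\bar L=\log\det(I+\eta\Delta)+Y^T\{(I+\eta\Delta)^{-1}-I\}Y.
$$
The eigenvalues of $\eta\Delta$ are at least $-1/2$. For $x\ge-1/2$ we have $\log(1+x)\le x$ and $(1+x)^{-1}-1\le-x+2x^2$. Hence
$$
-2\log\bar L\le\eta(\mathrm{tr}\,\Delta-Y^T\Delta Y)+2\eta^2\|\Delta Y\|^2.
$$
Moreover,
$$
\mathrm{tr}\,\Delta-Y^T\Delta Y=\mathrm{tr}\{BB^T(W-X^TYY^TX)\}+\|Y\|^2-n,
$$
which has conditional mean zero by (8). The Kullback–Leibler divergence therefore satisfies
$$
\mathrm E\,\mathrm{KL}(\mathrm{pr}_{0,A},\bar{\mathrm{pr}}_A)\le\eta^2\,\mathrm E_0\|\Delta Y\|^2. \tag{9}
$$

Since $XB$ is square, $\Delta$ has the same eigenvalues as $B^TWB-I=\Lambda^{-1/2}(V^TWV-\Lambda)\Lambda^{-1/2}$. Thus
$$
s\|\Delta\|_F\le\|W-\bar W\|_F+\Big\{\sum_{i\le n}(s-\bar\lambda_i)_+^2\Big\}^{1/2}.
$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$, and let $F=\{\lambda_n\ge s,\ \|Y\|^2\le2n\}$. On $F$ we have $(s-\bar\lambda_i)_+\le|\lambda_i-\bar\lambda_i|$ for $i\le n$. The Hoffman–Wielandt inequality, $\sum_i(\lambda_i-\bar\lambda_i)^2\le\|W-\bar W\|_F^2$, then yields
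$$
\|\Delta\|_F\le2\|W-\bar W\|_F/s\quad\text{on }F.
$$
The probability $\mathrm{pr}_0(F^c)$ is exponentially small, and always $\|\Delta\|_F\le\sqrt n\,(1+\|W\|/s)$. By the Cauchy–Schwarz inequality, $F^c$ contributes $o(1)$ to both $\mathrm E_0\|\Delta Y\|^2$ and $\mathrm E_0\|\Delta\|_F^2$, uniformly in $A$. Therefore
$$
\mathrm E_0\|\Delta Y\|^2\le8ns^{-2}\,np(p+1)\,\delta(A)+o(1)\le C\{1+n^2\delta(A)\}.
$$
If $A$ is a function of $X$, then $Y$ is independent of $\Delta$ under $\theta_0$. In that case
$$
\mathrm E_0\|\Delta Y\|^2=\mathrm E_0\|\Delta\|_F^2\le C\{1+n\delta(A)\}.
$$

Let $M$ be whichever of these two bounds applies, and take $\eta=\min\{1/2,\ sK/(8n),\ (32M)^{-1/2}\}$. Write $\mathrm{TV}(a)$ for the total variation distance between $\mathrm{pr}_{0,a}$ and $\bar{\mathrm{pr}}_a$. By (9) and the inequalities of Pinsker and Jensen, $\mathrm E\,\mathrm{TV}(A)\le1/8$. By Markov's inequality, $\pi_a(\Theta^c)\le\eta n/(sK)\le1/8$.

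Consider an estimator whose maximal conditional risk over $\Theta$ is $m(a)$. Then
$$
1-\mathrm{TV}(a)\le\mathrm{pr}_{0,a}(\hat\sigma^2\le1-\eta/2)+\bar{\mathrm{pr}}_a(\hat\sigma^2>1-\eta/2)\le\frac{8m(a)}{\eta^2}+\frac18.
$$
Averaging over $a$ gives $\mathrm E\,m(A)\ge3\eta^2/32$, which proves both assertions. ∎

### Proof of Lemma 4.1

(i) Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. The pair $(D,Z)$ has density $\phi_\sigma(z-d\beta)$ with respect to the product of $\nu$ and Lebesgue measure. Substitute $a=T_{z_{-J}}(d)$ for each fixed $z$. With respect to the same measure, $(A,Z)$ then has density
$$
f_{\theta,a}(z)=\phi_\sigma\{z-d(z_{-J})\beta\},\qquad\text{where } d(t)=T_t^{-1}(a).
$$
Since $d(t)_{-J}=a_{-J}$, integrating over $z_J$ and then over $z_{-J}$ gives one. So $A$ has distribution $\nu$, and $f_{\theta,a}$ is the conditional density of $Z$.

(ii) For almost every $a$, the matrix $d(t)$ has rank $n$ for almost every $t$. Fix such an $a$. Let $g$ be bounded, with $\int gf_{\theta,a}=0$ for all $\theta$.

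Average $f_{\theta,a}(z)$ over $\beta\sim N(b,I)$. The result is the value at $z$ of the $N(db,\sigma^2I+dd^T)$ density, where $d=d(z_{-J})$. As $\sigma\to0$, it converges to the value $q_b(z)>0$ of the $N(db,dd^T)$ density at $z$.

The function $q_b$ is the probability density of the noiseless response $z(\beta)=d(a_{-J}\beta)\beta$ when $\beta\sim N(b,I)$. Indeed, $z(\beta)_{-J}=a_{-J}\beta$, and given that this equals $t$, the vector $z(\beta)$ coincides with the linear function $d(t)\beta$.

Scheffé's lemma now gives $\mathrm E\,g\{z(\beta)\}=\int gq_b=0$ for every $b$. The normal location family is complete, so $g\{z(\beta)\}=0$ for almost every $\beta$. Hence $\int|g|q_0=0$, and $g=0$ almost everywhere.

(iii) Let the event $F$ have conditional probability $q(A)$ for all $\theta$. It is determined by $(A,Z)$. For almost every $a$, we have $\mathrm E_{\theta,a}\{1_F-q(a)\}=0$ on a countable dense set of parameters, and hence for all $\theta$ by continuity. By (ii), $1_F=q(A)$.

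Finally, if an ancillary determines $A$, then every event that it determines has a conditional probability given $A$ that is free of $\theta$. This proves maximality. ∎

### Proof of Theorem 4.1

(i) The first $4l$ coordinates of $u$ vanish. So (4) changes only the block $G$ formed by the last $p-4l$ columns of $R_J$. This block has independent standard normal entries and is independent of the rest of $R$.

For fixed $R_{-J}$ and a fixed value of $Z_{-J}$, the vector $u$ and the matrix $O=O(Z_n)$ are fixed. The map (4) then rotates $R_Ju$ by $O^T$ and leaves $R_J(I-uu^T)$ unchanged. It is an orthogonal linear transformation of $G$, so it preserves the distribution of $R$. Its inverse is
$$
R_J=A_J+(O-I)A_Juu^T. \tag{10}
$$
By Lemma 4.1, $A$ is a maximal ancillary distributed as $R$.

The difference $A-R$ has rank one, and
$$
\|A-R\|_F^2=(2-2\cos\rho)\|R_Ju\|^2\le\rho^2\|R_Ju\|^2,\qquad \|R_Ju\|^2\sim\chi^2_{4l}.
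$$
Also $\|W-A^TA\|_F\le(\|R\|+\|A\|)\|A-R\|_F$ and $\mathrm E\|A\|^4=\mathrm E\|R\|^4\le Cp^2$. The Cauchy–Schwarz inequality gives $\mathrm E_\theta\|W-A^TA\|_F^2\le C\rho^2np$. Since the conditional mean minimizes mean squared error, $\delta(A)\le C\rho^2/p$.

(ii) Let $\mathcal G_n$ consist of the matrices $a$ such that
$$
\|a\|\le3\sqrt p,\qquad \|a_Jx\|\ge\tfrac12\sqrt l\,\|x\|\ \text{ for all $x$ in the row space of } a_H.
$$
Given $R_H$, the restriction of $R_J$ to the row space of $R_H$ is a $4l\times l$ standard normal matrix. Since $\|R\|=\|X\|$ and $l\ge n/10$,
$$
\mathrm{pr}(A\notin\mathcal G_n)\le e^{-p/2}+e^{-l/8}\le2e^{-n/80}.
$$

Condition on $A=a\in\mathcal G_n$. Write $\mu=a\beta$, $\zeta=S(Z_n)v$ and $\tau^2=\sigma^2+\|\mu\|^2/l$. By Lemma 4.1(i) and (10),
$$
Z_H=\mu_H+e_H,\qquad Z_n=\mu_n+e_n,\qquad Z_J=\mu_J+\{(\cos\rho-1)v+\zeta\sin\rho\}\,u^T\beta+e_J.
$$
Now $\zeta^Tv=0$, $\|\zeta\|=\|v\|$ and $\|w\|u^T\beta=Z_H^T\mu_H$. Substituting in (5) gives
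$$
\hat\sigma^2_\rho-\sigma^2=\Big(\frac{Z_H^Te_H}{l}-\sigma^2\Big)-\frac{\|w\|\,\zeta^T(\mu_J+e_J)}{l\|v\|^2\sin\rho}. \tag{11}
$$
The first term has second moment $(2l\sigma^4+\sigma^2\|\mu_H\|^2)/l^2\le2\tau^4/l$.

For the second term, condition further on $Z_H$. This fixes $w$ and $v$, and leaves $Z_n$ and $e_J$ independent with unchanged distributions. The integers $j+lk$ in the definition of $U(t)$ are distinct, so by Parseval's identity
$$
\frac1{2\pi}\int_0^{2\pi}|\xi_1^*U(t)\xi_2|^2dt=\frac{\|\xi_1\|^2\|\xi_2\|^2}{l}\qquad(\xi_1,\xi_2\in\mathbb C^l).
$$
In complex coordinates write $\mu_J=(m_1,m_2)$ and $v=(v_1,v_2)$. Then
$$
\mu_J^TS(t)v=\mathrm{Re}\{m_1^*U(t)v_2-v_1^*U(t)m_2\}.
$$
For $t$ uniform on $[0,2\pi]$, its root mean square is at most
$$
(\|m_1\|\|v_2\|+\|v_1\|\|m_2\|)/\sqrt l\le\|\mu_J\|\|v\|/\sqrt l.
$$
By (7), the density of $Z_n$ modulo $2\pi$ is at most $1+3/\sigma$ times the uniform density, whatever the value of $\mu_n$. Hence
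$$
\mathrm E_{\theta,a}\big[\{\zeta^T(\mu_J+e_J)\}^2\mid Z_H\big]\le\Big\{\Big(1+\frac3\sigma\Big)\frac{\|\mu_J\|^2}{l}+\sigma^2\Big\}\|v\|^2\le\Big(1+\frac3\sigma\Big)\tau^2\|v\|^2.
$$

The unit vector $u$ lies in the row space of $a_H$, so $\|v\|^2\ge l/4$. Also $\mathrm E_{\theta,a}\|w\|^2\le9p\,\mathrm E_{\theta,a}\|Z_H\|^2\le9pl\tau^2$. The second term of (11) therefore has second moment at most
$$
\frac{36\,p\,(1+3/\sigma)\,\tau^4}{l^2\sin^2\rho}.
$$
Since $l\ge n/10$, $p\ge n$ and $\sin\rho\ge2\rho/\pi$, inequality (6) follows. ∎

### Proof of Corollary 4.1

Moving the supremum outside the expectation shows that $\mathcal R(A)$ is at least the unconditional minimax risk. The latter is at least a constant times $1/n$, as is seen from the submodel $\beta=0$. Together with Theorem 3.1, this gives the lower bounds.

If $n^2d\le1$, take $A=R$, whose risk is at most $K^2$. Otherwise take $A(\rho)$ with $\rho^2=\min(1,pd/C)$, where $C$ is the constant of Theorem 4.1, and truncate $\hat\sigma_\rho^2$ to $[1/K,K]$. Then $\delta(A)\le d$. For $a\in\mathcal G_n$ and $\theta\in\Theta$ we have $\|a\beta\|^2\le9pK$. So (6) gives
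$$
\mathcal R(A)=O\{1/(n\rho^2)\}=O\{1/n+1/(n^2d)\}.
$$

For functions of $X$, take $A=X$ if $nd<1$. Otherwise let $k=\lfloor\min(nd,n/2)\rfloor$, and split the sample into $(X_1,Y_1)$ of size $n-k$ and $(X_2,Y_2)$ of size $k$. Take $A=X_1$, so that $\delta(A)=k/n\le d$. With $w=X_1^TY_1$, use the estimator
$$
(\|Y_1\|^2-w^TX_2^TY_2/k)/(n-k).
$$
Given $(X_1,Y_1)$, the statistic $w^TX_2^TY_2/k$ has mean $w^T\beta$ and variance at most $3K\|w\|^2/k$. Given $X_1$, the quantity $\|Y_1\|^2-w^T\beta$ has mean $(n-k)\sigma^2$ and variance at most $K^2(2n+\|X_1\|^2)$. Finally, $\mathrm E_{\theta,A}\|w\|^2\le K\|X_1\|^2(n+\|X_1\|^2)$. These bounds hold throughout $\Theta$, and averaging over $X_1$ gives $\mathcal R(A)=O(1/k)$. ∎

### Proof of Theorem 4.2

Translations of the torus preserve the uniform distribution, so Lemma 4.1 applies with $J=\{2,\dots,n\}$. Given $A'(h)=(r_1,b)$, we have $\xi=b-\omega Z_1/h$ modulo one. Here $Z_1$ is normal with variance $\sigma^2$ and independent of $e_J$. This defines the conditional distribution for every value of the ancillary. For a nonzero integer vector $j$,
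$$
|\mathrm E_{\theta,a}\exp(2\pi\mathrm i\,j^T\xi)|=\exp\{-2\pi^2\sigma^2(j^T\omega)^2/h^2\}.
$$
As $h\to0$, this tends to zero uniformly in $a$ and $\theta\in\Theta$.

Take any sequences $h_k\to0$, $a_k$ and $\theta_k\to\theta$ in $\Theta$. Along them, $\xi$ converges weakly to the uniform distribution. The map from $\xi$ to $R^-$ is continuous almost everywhere. So the conditional distribution of $(R^-,Z^-)$ converges weakly to its unconditional distribution under $\theta$. Its unconditional distribution under $\theta_k$ has the same limit. The two risks therefore have the same limit, and the claim follows from the compactness of $\Theta$. ∎

### Proof of Theorem 5.1

Write $W=\sum_{j\le n}\lambda_jv_jv_j^T$ with $\lambda_1>\dots>\lambda_n$. Give the eigenvectors auxiliary independent random signs. Then $(v_1,\dots,v_n)$ is a uniformly distributed orthonormal frame, independent of the eigenvalues. Let $D$ have rows $\lambda_j^{1/2}v_j^T$, and let $\tilde Z_j=\lambda_j^{-1/2}v_j^TX^TY$. Then $\tilde Z=D\beta+e$, as in Lemma 4.1.

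In this proof let $l=\lfloor n/4\rfloor$, and put $j'=j+2l$ for $j\le l$. Let $\varepsilon_1,\dots,\varepsilon_l$ be the first $l$ binary digits of the fractional part of $n\log|\tilde Z_n/\tilde Z_{n-1}|$. Form $A$ from $D$ by exchanging $v_j$ and $v_{j'}$ whenever $\varepsilon_j=1$, leaving the eigenvalues in place. The frame is exchangeable, so Lemma 4.1 applies with $J=\{1,\dots,3l\}$.

Put $W^*=A^TA$. This matrix does not depend on the auxiliary signs, so it is a function of the minimal sufficient statistic. It is distributed as $W$ and has the stated equivariance. Given the data, $A$ is uniform over the $2^n$ sign choices compatible with $W^*$. Hence the data have the same conditional distribution given $A$ as given $W^*$, and $W^*$ is maximal by Lemma 4.1(iii).

It remains to bound the risk. Put $s_j=\lambda_j/n$. By the Marchenko–Pastur theorem, $s_l$, $s_{2l}$ and $s_{3l}$ converge in probability to three distinct positive limits. Each $\lambda_j^{1/2}$ is a 1-Lipschitz function of $X$. By Gaussian concentration there is therefore a constant $\gamma_0>0$ such that, outside an event of exponentially small probability,
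$$
\lambda_1\le9p,\qquad 1/s_{j'}\le1/\gamma_0,\qquad 1/s_{j'}-1/s_j\ge\gamma_0\quad(j\le l).
$$
Condition on a value of $A$ satisfying these inequalities, and let $\theta\in\Theta$.

The variable $\tilde Z_n$ is normal with a mean $m$ satisfying $|m|\le3(pK)^{1/2}$. The density of $\log|\tilde Z_n|$ is the sum of two unimodal functions, each bounded by $1+|m|/\sigma$. Apply (7) with $h=1/n$, conditionally on $\tilde Z_{n-1}$. For large $n$, every value of $(\varepsilon_1,\dots,\varepsilon_l)$ then has probability at most $2\cdot2^{-l}$. The digits are independent of $e_J$. So, at the cost of a factor two in the risk of an estimator based on $\tilde Z_J$, they may be replaced by independent fair coins.

Put $z_j=\tilde Z_j/s_j^{1/2}$. Given the coins, the $z_j$ with $j\in J$ are independent normal variables with variances $\sigma^2/s_j$. The means of $(z_j,z_{j'})$ are two fixed numbers $b_j,b_{j'}$, in the order decided by $\varepsilon_j$. These numbers satisfy $\sum_{j\le l}(b_j^2+b_{j'}^2)\le nK$. For $x\in[0,K]$ and a constant $\alpha\in(0,1]$, let
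$$
\Psi(x)=\frac1l\sum_{j\le l}\Big\{e^{\alpha^2x/(2s_{j'})}\cos(\alpha z_{j'})-e^{\alpha^2x/(2s_j)}\cos(\alpha z_j)\Big\}.
$$
With $c_j=\{\cos(\alpha b_j)+\cos(\alpha b_{j'})\}/2$, its mean is
$$
\psi(x)=\frac1l\sum_{j\le l}c_j\Big\{e^{\alpha^2(x-\sigma^2)/(2s_{j'})}-e^{\alpha^2(x-\sigma^2)/(2s_j)}\Big\}.
$$
By the mean value theorem, each expression in braces equals $\alpha^2(x-\sigma^2)g_j$. Here $g_j$ lies between positive constants $g_-$ and $g_+$ that depend only on $\gamma_0$ and $K$. Also
$$
l^{-1}\sum_{j\le l}(1-c_j)\le\alpha^2nK/(4l)\le2\alpha^2K.
$$
Fix $\alpha$ so that $4\alpha^2Kg_+\le g_-$. Then $|\psi(x)|\ge\alpha^2g_-|x-\sigma^2|/2$.

The summands of $\Psi$ are independent, and they and their derivatives are uniformly bounded. The inequality $\sup|f|\le|f(0)|+\int_0^K|f'|$ therefore gives $\mathrm E\sup|\Psi-\psi|^2\le C/l$. Let $\hat\sigma^2$ be the smallest minimizer of $|\Psi|$ on $[0,K]$. Since $\psi(\sigma^2)=0$, we have $|\psi(\hat\sigma^2)|\le2\sup|\Psi-\psi|$. The conditional risk is thus at most $C/n$, uniformly over $\Theta$. On the exceptional event it is at most $K^2$. ∎

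### Proof of Theorem 5.2

(i) Let the event $F$ be determined by every maximal ancillary. Using $R$ and $A'(1)$,
$$
1_F=f(r_1,\xi)=g(r_1,\xi+\omega Z_1)
$$
for some bounded $f$ and $g$, where $\xi$ is uniform and independent of $(r_1,Z_1)$. Taking Fourier coefficients in $\xi$ gives, for almost every $(r_1,Z_1)$,
$$
\hat f(r_1,j)=\hat g(r_1,j)\exp(2\pi\mathrm i\,Z_1j^T\omega).
$$
The left side is free of $Z_1$, and $j^T\omega\ne0$ for $j\ne0$. So both sides vanish for $j\ne0$. Thus $F$ is determined by $r_1$, or equivalently by the first row of $W$.

Relabelling the covariates carries maximal ancillaries to maximal ancillaries. Hence $F$ is determined by each single row of $W$. Given the first two columns of $X$, which are linearly independent, the vectors $(W_{1k})_{k\ge3}$ and $(W_{2k})_{k\ge3}$ have a joint density that is positive everywhere. A variable that is a function of each of them must then be constant. So $F$ is determined by the first two columns of $X$. In the same way it is determined by the third and fourth. It is therefore independent of itself.

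(ii) Let $F$ be an event determined by the statistic. By (2), $q_\theta(W)=\mathrm{pr}_\theta(F\mid W)$ does not depend on $\Sigma$. By assumption, $q_\theta(W)-q_{\theta_0}(W)$ has mean zero for every $\Sigma$ in the open set. The statistic $W$ is complete for this exponential family, so $q_\theta=q_{\theta_0}$. Lemma 4.1(iii), with $T_t$ the identity, shows that $F$ is determined by $W$. ∎
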